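# Lower Bounds on Learning Decision Lists and Trees Without the PCP Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner that outputs a decision list or tree should find a small one. Hancock, Jiang, Li and Tromp showed that this is hard. Unless NP ⊂ DTIME$[2^{\mathrm{polylog}\,n}]$, no polynomial time algorithm achieves a factor $2^{\log^\delta n}$, with $\delta<1$, for a generalized set cover, for $k$-decision lists, for monotone 1-decision lists by monotone decision lists, or for decision trees. Their proof starts from the PCP theorem and amplifies the resulting gaps by three product constructions.

We prove all four bounds by one elementary reduction from exact Subset Sum, using neither the PCP theorem nor powering. The conclusion is also stronger: for some $\epsilon>0$, a factor $n^\epsilon$ cannot be achieved unless P = NP. One more paragraph gives their bound for general decision lists.

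## 1 Introduction

This paper gives a short proof that small decision lists and trees are hard to find. The input is a table of labeled Boolean examples. The task is to output a list or tree that classifies all of them correctly and is not much larger than necessary. Lower bounds for this task carry over to PAC learners that must output small hypotheses [17].

The main theorem of Hancock, Jiang, Li and Tromp consists of the four bounds in the abstract [10, Theorems 3, 5, 9 and 17]. They import gaps for Set Covering and Vertex Cover, which rest on the PCP theorem. They enlarge these gaps by two different products of covering problems and an exclusive-or product of samples. Separate constructions then handle negated variables and terms of length $k$.

Later work has concentrated on trees. The product rule for tree size also appears in work of Savický [18] and Sieling [19], but a product can only enlarge a gap that is already there. Koch, Strassle and Tan [14] obtain the factor $2^{\log^\delta n}$ even against learners with queries, again by amplifying the PCP gap for Vertex Cover. Much larger trees are ruled out in [1] and [13], the latter using Lin's PCP-free gap for Set Covering [15]. These two results assume that SAT has no subexponential algorithm, so they do not imply the theorem of [10].

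Every earlier proof that we know of the theorem, under its original assumption, thus depends on the PCP theorem. Ours needs only the NP-completeness of Subset Sum and Chebyshev's estimate for primes. It occupies Sections 3 and 4, and one sample serves for all four problems. Section 5 deduces the bound for general lists [10, Theorem 12], originally derived from the hardness of approximating Graph Coloring. We do not treat the separate statements in [10] about DNF targets and bounded alternation.

## 2 Learning Theory and Complexity Background

An *example* is a Boolean vector, which we identify with the set of its variables that equal 1. A *sample* is a set of examples, each labeled 1 (positive) or 0 (negative). Its *length* $n$ is the number of examples times the number of variables. A hypothesis is *consistent* with the sample if it gives every example its label. We use the following hypotheses.

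- A *decision list* is a sequence of rules $(\mu,c)$, where $\mu$ is a possibly empty conjunction of literals and $c\in\{0,1\}$. An example gets the value $c$ of the first rule it satisfies, or 0 if there is none. The size is the number of rules.
- A *$k$-decision list* has at most $k$ literals in each rule. A *monotone* list has no negated variables.
- A *simple list* is a monotone list with exactly one variable in each rule.
- A *decision tree* tests one variable at each internal node and has a value at each leaf. The size is the number of leaves.

The generalized set cover of [10] is called *$(P,N)$ Covering*. One is given disjoint sets $P,N$ and a family of subsets of $P\cup N$. One seeks a shortest sequence from the family that covers $P$, such that the elements newly covered at each step lie all in $P$ or all in $N$. Read $P$ and $N$ as the positive and negative examples, and a variable as the set of examples containing it. The problem is then to find a shortest consistent simple list.

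We use two outside results.

**Theorem 1**

1. *Subset Sum is NP-complete: given positive integers $a_1,\dots,a_m,t$ in binary, decide whether $\sum_{i\in I}a_i=t$ for some $I\subseteq\{1,\dots,m\}$* [12, 6].
2. *The $p$th prime is $O(p\log p)$* (Chebyshev; see [11]).

We first turn Subset Sum into the problem of deriving a goal in few steps, and observe that such derivations are simple lists. We then copy the sample along all lines of a finite plane. On a random line, any small tree, $k$-decision list or monotone list collapses to a simple list.

Several ingredients have precedents.

- Derivations are a form of AND/OR scheduling [8] and of minimum monotone satisfying assignment [2]. PCP-based bounds for these are known; see [4] and the recent account in [9].
- The closest ancestor of our gap is a parameterized reduction of Marx [16]. He imposes one check for each function in a hash family, and argues with a function that is injective on a given small solution.
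- Umans [21] obtained a polynomial gap by encoding witnesses so that a small set of inputs is compatible with few of them. His circuits may use negation to decode, which derivations cannot do.
- Our count of "paid" integers is the usual list-size argument for Chinese remainder codes (cf. [7]), and separating integers modulo a prime is as in [5].
- Forcing the order of rules by oppositely labeled examples, with a final clean-up rule, comes from [10].
- Section 4 uses random restrictions [20] drawn from a pairwise independent family [3].

## 3 Non-approximability of $(P,N)$ Covering

Fix a Subset Sum instance and an integer $h\ge m+2$ with $t+a_1+\dots+a_m<2^h$. Let $\Pi$ be the set of the first $p=h^7$ primes, and put $\ell=3hp^2$. Since a product of $h+1$ primes is at least $2^{h+1}$,

$$\text{two distinct integers in }[0,2^{h+1})\text{ are congruent modulo at most }h\text{ primes.}\tag{$*$}$$

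### 3.1 A Gap for Derivations

We define a set $X$ of *facts*. Each fact has some *requirements*, and each requirement is a set of facts. A *derivation* is a sequence of distinct facts, ending in a goal $G$, in which every requirement of every listed fact contains an earlier fact.

For all $j,r,s\in\Pi$ and $1\le i\le m$, the facts other than $G$ are:

- *tokens* $T(j,s,z)$, where $z$ is a residue modulo $s$;
- initial facts $V_0(r,s,0)$, where $0$ is taken modulo $rs$;
- $U_i(r,s,z)$ and $V_i(r,s,z)$, where $z$ is a residue modulo $rs$.

An integer in the last position stands for its residue. The index $j$ only serves to make $p$ copies of each token. Tokens and initial facts have no requirements. The other requirements are as follows.

1. $U_i(r,s,z)$ requires one of $V_{i-1}(r,s,z)$ and $V_{i-1}(r,s,z-a_i)$.
2. For each $j\in\Pi$, $U_i(r,s,z)$ requires $T(j,s,z)$.
3. $V_i(r,s,z)$ requires $U_i(r,s,z)$.
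4. For each $s'\in\Pi$, $V_i(r,s,z)$ requires one of the facts $U_i(r,s',z')$ with $z'\equiv z\pmod r$.
5. For each $r\in\Pi$, $G$ requires $V_m(r,r,t)$.

For $i=1$, the first requirement contains only those of its two facts that exist, and may be empty. By Theorem 1, the whole system can be written down in time polynomial in $h$.

Requirements 1 and 3 are the dynamic program for Subset Sum, run modulo $rs$. Requirements 2 and 4 charge for every residue of every partial sum used. A short derivation can afford only a few integers, and some prime $r$ tells all of them apart. For that $r$, the modular computation is exact.

**Claim 2** *If the Subset Sum instance has a solution, there is a derivation of length at most $\ell$.*

**Proof.** Let $y_i$ be the sum of the chosen numbers among $a_1,\dots,a_i$, so $y_0=0$ and $y_m=t$. List all tokens $T(j,s,y_i)$ for $1\le i\le m$, without repetition, and all initial facts. Then, for $i=1,\dots,m$, list all $U_i(r,s,y_i)$ followed by all $V_i(r,s,y_i)$. End with $G$. Every requirement is met, and the length is at most $(3m+1)p^2+1\le\ell$. ■

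**Claim 3** *If there is a derivation of length less than $h\ell/6=h^2p^2/2$, the Subset Sum instance has a solution.*

**Proof.** Let $D$ be such a derivation. Call an integer $y\in[0,2^h)$ *paid* if $D$ contains all $p^2$ tokens $T(j,s,y)$. By $(*)$, two paid integers share at most $hp$ tokens. So $h^2$ paid integers would account for at least
$$h^2p^2-\binom{h^2}{2}hp\ \ge\ h^2p^2/2$$
tokens, which is too many. Hence the set $Y$ consisting of 0 and the paid integers has at most $h^2$ elements. Put
$$Z=\{t\}\cup Y\cup(Y+a_1)\cup\dots\cup(Y+a_m).$$
Then $Z\subseteq[0,2^{h+1})$ and $|Z|\le h^3$. By $(*)$, at most $\binom{h^3}{2}h<p$ primes make two members of $Z$ congruent. Fix $r\in\Pi$ such that the members of $Z$ are distinct modulo $r$.

Let $\Sigma_i$ be the set of subset sums of $a_1,\dots,a_i$. We prove by induction on $i$ that, for all $s$ and $z$,

$$V_i(r,s,z)\in D\ \Longrightarrow\ z\equiv y\pmod{rs}\ \text{ for some }y\in Y\cap\Sigma_i.$$

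For $i=0$, take $y=0$. For $i\ge1$, first consider any $U_i(r,s,z)\in D$. Requirement 1 and the induction hypothesis give $y\in Z\cap\Sigma_i$ with $z\equiv y\pmod{rs}$. Call $y$ the *value* of this fact. By requirement 2, $D$ contains $T(j,s,y)$ for every $j$.

Now let $V_i(r,s,z)\in D$. By requirement 3, $U_i(r,s,z)\in D$; let $y$ be its value. For each $s'\in\Pi$, requirement 4 gives a fact $U_i(r,s',z')\in D$ whose value is congruent to $y$ modulo $r$. Both values lie in $Z$, so they are equal. Thus $D$ contains $T(j,s',y)$ for all $j$ and $s'$. So $y$ is paid, which completes the induction.

By requirement 5, $t\equiv y\pmod r$ for some $y\in Y\cap\Sigma_m$. Both numbers lie in $Z$, so $t=y$ is a subset sum. ■

### 3.2 Derivations and Simple Lists

Give $G$ and the $U$-facts *color* 1, and the tokens and $V$-facts color 0. Write $c(f)$ for the color of $f$. Each requirement of a fact consists of facts of the opposite color.

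Build a sample $S$ over the variables $X$ as follows. Start with

- $\emptyset$, labeled 0;
- $\{f\}$, labeled $c(f)$, for each fact $f$;
- $\{f\}\cup R$, labeled $1-c(f)$, for each fact $f$ and each requirement $R$ of $f$.

Then add $G$ to every positive example. No example gets both labels: the only negative examples containing $G$ are the sets $\{G,V_m(r,r,t)\}$, while every positive example other than $\{G\}$ contains a $U$-fact.

**Claim 4** *$S$ has a consistent simple list with at most $d$ rules if and only if there is a derivation of length at most $d$.*

**Proof.** Given a derivation, replace each fact $f$ by the rule $(f,c(f))$. An example that satisfies no rule lacks $G$, so the default value 0 is correct. In any other example, every variable has the color of the label, except for $f$ in the example made from $\{f\}\cup R$. But the rule for $f$ cannot decide that example, because a member of $R$ precedes it.

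Conversely, a consistent simple list must test $G$, since $\{G\}$ is positive. Delete repeated tests of a variable, and consider the rules up to and including the one for $G$. Let $f$ be tested by one of them. This rule decides the example made from $\{f\}$, so its value is $c(f)$. For each requirement $R$ of $f$, the example made from $\{f\}\cup R$ has the other label, so an earlier rule decides it. The variable of that rule is neither $f$ nor $G$, and hence lies in $R$. So the variables tested up to $G$ form a derivation. ■

Claims 2–4 already give a gap of $h/6$ for $(P,N)$ Covering, on an instance of length polynomial in $h$.

## 4 Non-approximability of $k$-Decision Lists and Decision Trees

Let $q\ge|X|$ be a prime, and identify $X$ with a subset of the field $\mathbb F_q$. We define a sample $S^*$ over the variables $X\times\mathbb F_q$. For each example $A$ of $S$ and each of the $q^2$ lines $\lambda(x)=\alpha x+\beta$, it contains
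$$\{(x,\lambda(x)):x\in A\},$$
with the label of $A$. The first coordinates determine $A$, so the label is well defined. Note that $\emptyset$ is still a negative example.

A simple list consistent with $S$ gives one consistent with $S^*$ that is $q$ times as long: replace each rule $(x,c)$ by the $q$ rules $((x,u),c)$ with $u\in\mathbb F_q$. The next lemma shows that richer hypotheses cannot do much better.

**Lemma 5** *Let $k\ge1$, $b>0$ and $q>2k(b+1)$. If $S^*$ has a consistent decision tree, $k$-decision list or monotone list of size at most $qb$, then $S$ has a consistent simple list with at most $2b$ rules.*

**Proof.** Choose a line $\lambda$ uniformly at random. Call the variables $(x,\lambda(x))$ *live* and the others *dead*. A variable is live with probability $1/q$, and two distinct variables are both live with probability at most $1/q^2$. Set the dead variables to 0 and rename $(x,\lambda(x))$ as $x$. The restricted hypothesis is consistent with $S$.

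In each case below we select, independently of $\lambda$, at most $qb$ occurrences of variables as *keys*, at most $kqb$ *pairs* of distinct variables, and at most $k$ *stop variables*. Call $\lambda$ *good* if every pair has a dead member and every stop variable is dead. We check that for good $\lambda$ the restricted hypothesis is equivalent to a simple list with at most one rule per live key.

*Trees.* We may assume that no path tests a variable twice. The keys are the variables on the path followed by $\emptyset$, which ends in a 0-leaf. Pair each key with every variable in its 1-subtree. These subtrees are disjoint, so there are at most $qb$ pairs. There are no stop variables. For good $\lambda$, the 1-subtree of each live key tests only dead variables and becomes a constant. What remains is a simple list.

*$k$-decision lists.* Append the rule $(\text{true},0)$, and consider the first rule with no positive literal. It decides $\emptyset$, so its value is 0. Its variables are the stop variables. In each earlier rule, choose a positive literal as the key and pair it with each other variable of that rule. For good $\lambda$, the stopping rule is always satisfied and acts as the default. Each earlier rule either becomes unsatisfiable or reduces to its live key.

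*Monotone lists.* Proceed as for $k$-decision lists, but pair each key with only one other variable of its rule, if there is one. The stopping rule now has no variables. For good $\lambda$, every earlier rule with two or more variables contains a dead one and becomes unsatisfiable.

The line fails to be good with probability at most $kqb/q^2+k/q<1/2$. The expected number of live keys is at most $b$, so by Markov's inequality there are more than $2b$ of them with probability at most $1/2$. Hence some good line has at most $2b$ live keys. ■

**Theorem 6** *There is a constant $0<\epsilon<1$ such that the following holds for every fixed $k\ge1$. From a Subset Sum instance one can compute, in polynomial time, a sample of length $n$ and an integer $L\le n$ such that:*

1. *if the instance has a solution, some simple list with fewer than $L$ rules is consistent with the sample;*
2. *otherwise, every consistent decision tree, $k$-decision list and monotone list has size greater than $n^\epsilon L$.*

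**Proof.** Take the least $h\ge\max(k,900)$ allowed in Section 3, and the least prime $q\ge\max(|X|,h^2\ell)$. Output $S^*$ and $L=2q\ell$. By Theorem 1 this takes polynomial time, and $n\le h^C$ for an absolute constant $C\ge1$. There are at least $q$ variables and $q$ examples, so $n\ge q^2\ge L$.

If there is a solution, Claims 2 and 4 give a simple list for $S$ with at most $\ell$ rules, and hence one for $S^*$ with at most $q\ell<L$ rules.

If there is none, Claims 3 and 4 show that every simple list consistent with $S$ has at least $h\ell/6$ rules. Apply Lemma 5 with $b=h\ell/15$, for which $2b<h\ell/6$ and $2k(b+1)<h^2\ell\le q$. Every hypothesis of the three kinds consistent with $S^*$ then has size greater than
$$qb=\frac{h}{30}\,L\ \ge\ \sqrt h\,L\ \ge\ n^{1/(2C)}L .$$
Take $\epsilon=1/(2C)$. ■

**Theorem 7 (Main Theorem)** *Unless* P = NP, *none of the following has a polynomial time approximation algorithm with factor $n^\epsilon$:*

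- *$(P,N)$ Covering;*
- *$k$-decision lists by $k$-decision lists, for any fixed $k\ge1$;*
- *monotone 1-decision lists by monotone decision lists;*
- *decision trees by decision trees.*

**Proof.** A consistent simple list with fewer than $L$ rules is a solution of size at most $L$ to each of the four problems. Run the supposed algorithm, for its polynomial time bound, on the sample of Theorem 6. Accept if it returns a consistent hypothesis of the required kind and of size at most $n^\epsilon L$. By Theorem 6, this decides Subset Sum. ■

Theorems 3, 5, 9 and 17 of [10] follow, because $2^{\log^\delta n}\le n^\epsilon$ for fixed $\delta<1$ and large $n$, and because P = NP implies NP ⊂ DTIME$[2^{\mathrm{polylog}\,n}]$. They also follow if the factor is measured by the number of variables, the number of examples, or the optimum size. In case 1 of Theorem 6, each of these is at most $n$.

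The usual conversion of a learner into a consistency algorithm [17] now strengthens Corollaries 8 and 18 of [10].

**Corollary 8** *Unless* RP = NP, *neither $k$-decision lists nor decision trees have a polynomial time PAC learner that, for targets of size $l$, outputs hypotheses from the same class of size at most $l^{1+\epsilon}$.*

**Proof.** Run the learner, for its time bound, on the uniform distribution over the sample of Theorem 6, with error $1/(2n)$ and confidence $2/3$. If it needs the target size, try each $l\le L$. Accept as in Theorem 7. If the instance has a solution, a successful run returns a consistent hypothesis of size at most $L^{1+\epsilon}\le n^\epsilon L$. Otherwise we never accept. ■

## 5 Non-approximability of General Decision Lists

General lists may use long conjunctions of negated variables. Padding with ones, in the spirit of the examples of Pitt and Valiant [17], makes these useless.

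**Theorem 9** *Unless* P = NP, *no polynomial time algorithm approximates the shortest consistent decision list within a factor $n^{\epsilon/5}$.*

**Proof.** Take $S^*$, $n$ and $L$ from Theorem 6, and make $w=n^2$ disjoint blocks of variables, each a copy of the variables of $S^*$. For each example of $S^*$ and each $j\le w$, write the example in block $j$, fill the other blocks with ones, and keep its label. The new sample has length at most $w^2n=n^5$. Each old variable equals the conjunction of its $w$ copies. So the labels are well defined, and in case 1 of Theorem 6 there is a consistent list with fewer than $L$ rules.

Conversely, take a consistent list with at most $n^\epsilon L<w$ rules. For each rule that has a negated variable, mark the block of one such variable. Some block $j$ is unmarked, and the examples written in block $j$ satisfy none of these rules. Delete these rules and set all other blocks to 1. The result is a monotone list consistent with $S^*$ of size at most $n^\epsilon L$, so the Subset Sum instance has a solution. An approximation within $(n^5)^{\epsilon/5}=n^\epsilon$ would therefore decide Subset Sum. ■

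Using this sample in the proof of Corollary 8 extends that corollary to general decision lists.
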